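\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\E}{\mathbb{E}}

\title{The maximum number of critical rules\\ and the number of antimatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every antimatroid has a unique minimal representation by Horn rules, which consists of its critical rules. We determine how large this representation can be. For $n\ge 4$, the maximum number of critical rules of an antimatroid on $n$ elements is exactly $\max_k\sum_{i=0}^{n-1}\binom{n-1-i}{k+i}$. The proof reduces an arbitrary antimatroid to a random antimatroid defined by thresholds. Combining this reduction with container arguments, we show that the binary logarithm of the number of antimatroids on $n$ elements is $\bigl(1-\frac{8+o(1)}{n}\bigr)\binom{n}{\lfloor n/2\rfloor}$. In particular, for large $n$ there are far fewer antimatroids than monotone Boolean functions, although the logarithms of the two numbers are asymptotically equal.
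\end{abstract}

\begin{quote}
{\bf Keywords:} Antimatroids; Convex geometries; Horn rules; Critical circuits; Sperner theory; Asymptotic enumeration
\end{quote}

\section{Introduction}

Let $Q$ be a set of $n$ elements. A family $\cA\subseteq 2^Q$ with $\emptyset\in\cA$ is an {\em antimatroid} if it has two properties:
\begin{description}
\item[(Union-closedness)] $X,Y\in\cA$ implies $X\cup Y\in\cA$.
\item[(Accessibility)] Each nonempty $X\in\cA$ contains a member of size $|X|-1$.
\end{description}
It is {\em proper} if $Q\in\cA$. Proper antimatroids are the learning spaces of Knowledge Space Theory. They are in bijection with convex geometries~\cite{KLS} and with path-independent choice functions~\cite{Koshevoy}.

A {\em rule} is a pair $(A,q)$ with $A\subseteq Q$ and $q\in Q$. It accepts the sets that miss $q$ or meet $A$. Yoshikawa, Hirai, and Makino~\cite{YHM} represent antimatroids by assigning to a set $\cR$ of rules the largest antimatroid $\cA(\cR)$ whose members are accepted by all rules of $\cR$. Building on Korte and Lov\'asz~\cite{KL}, they show that every antimatroid has a unique minimal representation $\cR^*$ of this kind, and they compute it in quadratic time. The rules in $\cR^*$ are called {\em critical}. This paper starts from the following question:
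\begin{quote}
{\em How many rules can the minimal representation have?}
\end{quote}

For the antimatroid of ideals of a poset, the critical rules are the edges of the Hasse diagram, and the answer is $\lfloor n^2/4\rfloor$ by Mantel's theorem. In general, the sets $A\cup\{q\}$ for $(A,q)\in\cR^*$ form an antichain. Hence Sperner's theorem gives the upper bound
\[
N=N_n:=\binom{n}{\lfloor n/2\rfloor}.
\]
On the other hand, if we fix $q$ and let $A$ range over a middle level of $2^{Q\setminus\{q\}}$, we get about $N/2$ critical rules. The exact answer is a sum along a diagonal of Pascal's triangle. Put
\[
D_n(k):=\sum_{i=0}^{n-1}\binom{n-1-i}{k+i},\qquad M_n:=\max_{k\in\mathbb Z}D_n(k).
\]

\begin{thm}\label{thm:max}
For $n\ge4$, the maximum number of critical rules of an antimatroid on $n$ elements is $M_n$. It is attained by a proper antimatroid.
\end{thm}

For $n=4,\dots,10$ the values are $4,7,14,26,51,97,189$, and $M_n=(1-8/n+O(n^{-2}))N$ as $n\to\infty$.

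Distinct subsets of $\cR^*$ define distinct antimatroids. So the number $a_n$ of antimatroids on $Q$ is at least $2^{M_n}$. Our second result says that this bound is correct to the second order in the exponent.

\begin{thm}\label{thm:count}
As $n\to\infty$,
\[
\log_2 a_n=M_n+o(N/n)=\Bigl(1-\frac{8+o(1)}{n}\Bigr)\binom{n}{\lfloor n/2\rfloor}.
\]
The same holds for the number of proper antimatroids.
\end{thm}

There are at least $2^N$ monotone Boolean functions, and at least $2^N$ union-closed families. Thus both outnumber antimatroids by a factor that is doubly exponential in $n$.

The two theorems share one tool. It is a randomized procedure that turns any antimatroid into a {\em threshold antimatroid}, in which an element becomes available when the current set reaches a prescribed size. In expectation, the procedure preserves the number of members of each size and does not decrease the number of critical rules.

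\paragraph{Related work.}
Short implicational bases of convex geometries have been studied mainly from the structural and algorithmic sides; see \cite{Adaricheva,Bichoupan,MNV}. We know of no earlier work on the maximum number of critical circuits.

Kleitman~\cite{Kleitman} proved that there are $2^{(1+o(1))N}$ monotone Boolean functions, and Alekseev~\cite{Alekseev} proved the same for union-closed families; see also~\cite{BDKKS}. Hence $\log_2a_n\le(1+o(1))N$. Echenique~\cite{Echenique} studied the counting problem in the language of choice rules, and Kawase and Yamaguchi~\cite[Proposition A.1]{KY} recorded the bound $\log_2a_n\ge N/(2n)$. The example above gives $\log_2 a_n\ge N/2$. To our knowledge, even the leading constant in Theorem~\ref{thm:count} had not been determined.

We borrow three techniques. Lemma~\ref{lem:chain} is a case of the product theorem of Harper~\cite{Harper} and Hsieh and Kleitman~\cite{HK}. The branching arguments in Section~\ref{sec:count} follow the container method of Kleitman and Winston~\cite{KW}. The idea of locating exceptional sets from a sample of their neighbors comes from Sapozhenko's work on antichains~\cite{Sapozhenko}.

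\paragraph{Organization.}
Section~\ref{sec:pre} introduces threshold antimatroids and estimates the sums $D_n(k)$. Section~\ref{sec:max} presents the reduction and proves Theorem~\ref{thm:max}. Section~\ref{sec:count} proves Theorem~\ref{thm:count}. Section~\ref{sec:app} gives consequences for educational systems, and Section~\ref{sec:end} lists two open problems.

\section{Preliminaries}\label{sec:pre}

We write $X+x$ and $X-x$ for adding and deleting one element, and likewise for families. These sets are the {\em upper} and {\em lower covers} of $X$. Put $[m]=\{1,\dots,m\}$. For a family $\cH$, let $d_\cH(X)$ be the number of lower covers of $X$ in $\cH$, and let $b_\cH(X)$ be the number of upper covers of $X$ {\em not} in $\cH$.

Let $\cA$ be an antimatroid. Its largest member contained in $Z$ is denoted by $Z^\circ$. The {\em outer fringe} of a member $X$ is $X^{\mathcal O}=\{x\notin X\mid X+x\in\cA\}$. We use three standard facts.
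\begin{itemize}
\item[(F1)] If $X\subsetneq Z$ are members, then $Z$ meets $X^{\mathcal O}$ \cite[Proposition 3.1]{YHM}.
\item[(F2)] A nonmember has at most one lower cover in $\cA$, by union-closedness.
\item[(F3)] By (F1), a member $X$ equals $Z^\circ$ exactly when $X\subseteq Z\subseteq Q\setminus X^{\mathcal O}$. Hence $X\mapsto X^{\mathcal O}$ is injective, and $\sum_{X\in\cA}2^{b_\cA(X)}=2^n$.
\end{itemize}
A member $X$ with $d_\cA(X)=1$ is a {\em path}. A nonempty member $X$ is {\em removable} if $\cA-X$ is an antimatroid. Every removable member is a path.

\subsection{Critical rules and critical sets}

In terms of members, the definition in \cite[Section 2.3]{YHM} reads as follows. A rule $(A,q)$ with $q\notin A$ is critical if $Y=(Q\setminus(A+q))^\circ$ satisfies
\begin{equation}\label{eq:crit}
Y+q\notin\cA,\qquad Y+q+a\in\cA\quad(a\in A).
\end{equation}
The set $\cR^*$ of critical rules satisfies $\cA(\cR^*)=\cA$, and $|\cR^*|\le|\cR|$ whenever $\cA(\cR)=\cA$ \cite[Corollary 3.11]{YHM}.

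Call a set $X\notin\cA$ {\em critical} if $\cA+X$ is an antimatroid. The next lemma is close to the proof of \cite[Lemma 3.10]{YHM}.

\begin{lem}\label{lem:critical}
The map $(A,q)\mapsto Y+q$ is a bijection from critical rules to critical sets.
\end{lem}
\begin{proof}
Let $(A,q)$ be critical. Maximality of $Y$ and \eqref{eq:crit} give $Y^{\mathcal O}\subseteq A$, and (F1) applied to $Y\subsetneq Y+q+a$ gives equality. If $Z\in\cA$ and $Z\not\subseteq Y$, then $Y\cup Z$ contains some $a\in A$, so $(Y+q)\cup Z=(Y+q+a)\cup Z\in\cA$. Hence $Y+q$ is critical. By (F2) this set determines $Y$, and therefore the rule.

Conversely, a critical set $X$ has a lower cover $Y=X-q$ in $\cA$. For $a\in Y^{\mathcal O}$ we have $X+a=X\cup(Y+a)\in\cA$. By (F3), the rule $(Y^{\mathcal O},q)$ is critical and is mapped to $X$.
\end{proof}

\subsection{Threshold antimatroids}

Give each element $j$ an integer {\em threshold} $s_j\ge0$. The antimatroid $\cT(s)$ consists of the sets that can be built one element at a time, where $j$ may be added only to a set of size at least $s_j$. We take $Q=[n]$ with $s_1\le\dots\le s_n$. Then
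\begin{equation}\label{eq:sorted}
\{x_1<\dots<x_k\}\in\cT(s)\iff s_{x_i}\le i-1\ \text{ for all } i.
\end{equation}
Two consequences will be used often.
\begin{itemize}
\item[(T1)] A member of size $k$ contains only elements of threshold less than $k$.
\item[(T2)] If the positive thresholds in $[m]$ are distinct and less than $k$, then every $k$-subset of $[m]$ is a member.
\end{itemize}
Let $f_k$ be the number of members of size $k$, with $f_{-1}=0$, and put
\[
V(s):=\sum_{j=1}^n f_{s_j-1}.
\]
If $Y$ is a member of size $s_j-1$, then $(Y^{\mathcal O},j)$ satisfies \eqref{eq:crit}. So $\cT(s)$ has at least $V(s)$ critical rules.

For $k\ge1$, the {\em staircase} $s_j=\max\{0,2j-n-k\}$ defines a proper antimatroid. By (T1) and (T2),
\begin{equation}\label{eq:stair}
V(s)=\sum_{j=1}^n\binom{j-1}{2j-n-k-1}=D_n(k).
\end{equation}
For $k\le0$, the sum $D_n(k)$ is a complete diagonal, and is at most the Fibonacci number $F_n$. Also $D_n(1)=F_{n+1}-1$. Thus, for $n\ge4$, we have $M_n\ge n$, and some staircase has at least $M_n$ critical rules.

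\subsection{Diagonal sums}

Put $S_n:=\sum_{j=1}^nN_{j-1}$.

\begin{lem}\label{lem:diag}
Let $0\le m<n$, and let $t_{n-m},\dots,t_n$ be integers with $t_{j+1}\ge t_j+2$.
\begin{itemize}
\item[{\rm(1)}] There is an integer $k$ with $\binom{j-1}{t_j}\le\binom{j-1}{2j-n-k-1}$ for $n-m\le j\le n$.
\item[{\rm(2)}] $S_n=N+O(N/n)$ and $M_n=(1-8/n+O(n^{-2}))N$.
\item[{\rm(3)}] There are constants $\varepsilon_m\to0$ such that, for fixed $m$ and large $n$,
\[
\sum_{j=n-m}^n\Bigl(N_{j-1}-\binom{j-1}{t_j}\Bigr)\ge S_n-M_n-\varepsilon_mN/n.
\]
\end{itemize}
\end{lem}
\begin{proof}
(1) Put $\mu_j=\lfloor(j-1)/2\rfloor$. By unimodality, it suffices to find a progression $t'_j$ of difference $2$ with each $t'_j$ between $t_j$ and $\mu_j$. If $t_j>\mu_j$ for all $j$, take $t'_{n-m}=t_{n-m}$. Otherwise let $h$ be the last index with $t_h\le\mu_h$, and take $t'_h=\min\{\mu_h,t_{h+1}-2\}$, where $t_{n+1}=\infty$. Both choices work because $0\le\mu_{j+1}-\mu_j\le1$.

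(2) Since $N_{n-1-i}=O((2/3)^iN)$, the terms with $i>\log^2n$ may be ignored. For the others we use Stirling's formula in the form
\begin{equation}\label{eq:stirling}
\binom{a}{a/2+x}=2^a\sqrt{\frac{2}{\pi a}}\Bigl(1-\frac{2x^2+1/4}{a}+O\Bigl(\frac{1+x^4}{a^2}\Bigr)\Bigr)\qquad(|x|\le a^{1/5}).
\end{equation}
This gives the estimate of $S_n$. Let $k=n/2+O(1)$. The $i$th term of $D_n(k)$ has $a=n-1-i$ and $x=(k+2-n/2)+\frac32(i-1)$. The weights $2^{-i-1}$ have mean $1$ and variance $2$. Therefore
\[
D_n(k)=\binom{n}{k+2}\Bigl(1+\frac1n-\frac9n+O(n^{-2})\Bigr),
\]
where $1/n$ comes from the square root. In particular $S_n-M_n=O(N/n)$. A maximizing $k$ thus satisfies $N_{n-1}-\binom{n-1}{k}=O(N/n)$, which forces $k=n/2+O(1)$. The estimate of $M_n$ follows.

(3) We may assume that the left side is at most $S_n-M_n$. Then, as in (2), the integer $k$ from (1) is $n/2+O(1)$, with a constant independent of $m$. The terms of $D_n(k)$ fall short of those of $S_n$ by at least $S_n-M_n$ in total. By \eqref{eq:stirling}, the terms with $i>m$ account for only $O\bigl(\sum_{i>m}i^22^{-i}\bigr)N/n+o(N/n)$ of this.
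\end{proof}

\section{The maximum number of critical rules}\label{sec:max}

\subsection{Reduction to threshold antimatroids}

The reduction replaces elements that are already available by a counter. To do this repeatedly, we work with chains of antimatroids indexed by the counter.

A {\em weight} on an integer interval $[\alpha,\beta]$ is a sequence of positive numbers $w_i$ with $w_i^2\ge w_{i-1}w_{i+1}$, extended by zero outside the interval.

\begin{lem}[\cite{Harper,HK}]\label{lem:chain}
Let $w$ be a weight on $[\sigma,\beta]$ and let $B$ be a finite set. Then $w'_k=\sum_iw_i\binom{|B|}{k-i}$ is a weight on $[\sigma,\beta+|B|]$. There is a random maximal chain of $[\sigma,\beta]\times2^B$ that contains each $(i,S)$ with probability $w_i/w'_{i+|S|}$.
\end{lem}
\begin{proof}
Convolution preserves log-concavity. If $|B|=1$, a maximal chain is determined by the index $t$ at which it passes from $(t,\emptyset)$ to $(t,B)$. Choose $t$ with $\Pr(t\ge i)=w_i/(w_i+w_{i-1})$. This is possible because the ratio is nonincreasing in $i$, and it gives the required probabilities. For larger $B$, add one element at a time, and apply this case to the chain obtained so far.
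\end{proof}

A {\em tower} on $W$ is a sequence $\cA_\alpha\subseteq\dots\subseteq\cA_\beta$ of antimatroids on $W$, together with a weight $w$ on $[\alpha,\beta]$.

\begin{algo}[to obtain random thresholds from $\cA$]\label{algo}
Start with $W=Q$, $\alpha=\beta=0$, $\cA_0=\cA$, and $w_0=1$. While $W\ne\emptyset$, perform the following round.
\begin{enumerate}
\item If every $\cA_i$ equals $\{\emptyset\}$, put $\sigma=\beta+1$ and $B=W$, give the elements of $B$ threshold $\sigma$, and stop.
\item Otherwise let $\sigma$ be the least index with $\cA_\sigma\ne\{\emptyset\}$, and put $B=\{q\mid\{q\}\in\cA_\sigma\}$. Give the elements of $B$ threshold $\sigma$.
\item For $i\ge\sigma$ and $S\subseteq B$, put $\cA_{i,S}=\{Y\subseteq W\setminus B\mid S\cup Y\in\cA_i\}$.
\item Draw a chain by Lemma~\ref{lem:chain}, with $w$ restricted to $[\sigma,\beta]$. The new tower has ground set $W\setminus B$ and weight $w'$. For each $(i,S)$ on the chain, it has $\cA_{i,S}$ at index $i+|S|$.
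\end{enumerate}
\end{algo}

Every subset of $B$ belongs to $\cA_i$ for $i\ge\sigma$. Hence $\cA_{i,S}$ is an antimatroid by (F1), and it increases with $i$ and $S$. So step 4 produces a tower. Its first entry is $\cA_{\sigma,\emptyset}=\{\emptyset\}$, so $\sigma$ increases strictly from round to round. We number the elements in the order in which they receive their thresholds $s_j$.

By induction on the rounds, for $i\ge\alpha$ the weight $w_i$ is the number of members of $\cT(s)$ of size $i$ that avoid $W$. Indeed, a member of size at least $\sigma$ that avoids $W\setminus B$ is the union of a member of size at least $\sigma$ that avoids $W$ and an arbitrary subset of $B$. By (T1), each round therefore satisfies
\begin{equation}\label{eq:wf}
w_i=f_i\qquad(\alpha\le i\le\sigma).
\end{equation}

A {\em pair} of a tower is $(i,X)$ with $i\in[\alpha,\beta]$ and $X\subseteq W$. Its weight is $w_i$. Suppose $i\ge\sigma$, and write $S=X\cap B$ and $Y=X\setminus B$. If $(i,S)$ is on the chain, we say that $(i,X)$ is {\em carried} to the pair $(i+|S|,Y)$ of the new tower. An element $q$ is {\em marked} if, in the round with $q\in B$, the pair $(\sigma,\{q\})$ has been carried through the earlier rounds from a pair $(0,X)$ with $X$ removable in $\cA$.

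\begin{prop}\label{prop:reduce}
The thresholds produced by Algorithm~\ref{algo} have the following properties.
\begin{itemize}
\item[{\rm(1)}] $\sum_{X\in\cA}\varphi(|X|,b_\cA(X))=\E\sum_{X\in\cT(s)}\varphi(|X|,b_{\cT(s)}(X))$ for every function $\varphi$.
\item[{\rm(2)}] The number of critical sets of $\cA$ is at most $\E\,V(s)$.
\item[{\rm(3)}] The number of removable members of $\cA$ equals $\E\sum_{j\ {\rm marked}}f_{s_j}$.
\end{itemize}
\end{prop}
\begin{proof}
By Lemma~\ref{lem:chain}, a pair with $i\ge\sigma$ contributes expected weight $w_i$ to the new tower. So in each case we follow the relevant pairs and add up the weight left behind.

(1) Consider the pairs with $X\in\cA_i$. Carrying preserves this property and the number $i+|X|$. It also preserves $b_{\cA_i}(X)$, since elements of $B$ can always be added. The pairs left behind are $(i,\emptyset)$ for $\alpha\le i<\sigma$. Such a pair has $b_{\cA_i}(\emptyset)=|W|$ and weight $f_i$. This matches the $f_i$ members of $\cT(s)$ of size $i$, each of which has $b_{\cT(s)}=|W|$. The same comparison applies to the final tower with $W=\emptyset$.

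(2) Call $(i,X)$ critical if $X$ is critical for $\cA_i$, and either $i=\beta$ or $X\in\cA_{i+1}$. Suppose $i\ge\sigma$. Then $Y\notin\cA_{i,S}$. The family $\cA_{i,S}+Y$ is an antimatroid, because step 3 produces it from $\cA_i+X$. We have $Y\in\cA_{i+1,S}$ if $i<\beta$. We also have $Y\in\cA_{i,S+a}$ for $a\in B\setminus S$, because $\cA_i+X$ is union-closed. Thus a critical pair can only be carried to a critical pair.

If $i<\sigma$, then $X$ is a singleton $\{q\}$, and necessarily $i=\sigma-1$ and $q\in B$. These pairs have total weight $|B|f_{\sigma-1}$ by \eqref{eq:wf}. The sum over all rounds is $V(s)$.

(3) Call $(i,X)$ removable if $X$ is removable in $\cA_i$, and either $i=\alpha$ or $X\notin\cA_{i-1}$. Then $i\ge\sigma$. Suppose $Y\ne\emptyset$. As in (2), $\cA_{i,S}-Y$ is an antimatroid. We have $Y\notin\cA_{i-1,S}$ if $i>\sigma$. We also have $Y\notin\cA_{i,S-a}$ for $a\in S$, since otherwise $X$ would be the union of the members $X-a$ and $\{a\}$. So the pair can only be carried to a removable pair. If $Y=\emptyset$, then $X$ is a singleton in $B$ and $i=\sigma$. Such a pair has weight $f_\sigma$.
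\end{proof}

\subsection{Optimal thresholds}

Theorem~\ref{thm:max} follows from \eqref{eq:stair}, Lemma~\ref{lem:critical}, Proposition~\ref{prop:reduce}~(2), and the next lemma.

\begin{lem}
If $n\ge4$, then $V(s)\le M_n$ for all thresholds $s$.
\end{lem}
\begin{proof}
Choose a maximizer $s$ with the fewest positive thresholds. To {\em free} an element means to change its positive threshold to $0$. By the choice of $s$, freeing an element strictly decreases $V$. Note that lowering a threshold does not decrease any $f_k$.

Let $j$ have threshold $\sigma\ge1$. Freeing $j$ removes the term $f_{\sigma-1}$ from $V$. For each member $Y$ of size $\sigma-1$, it creates the new member $Y+j$. If another element $j'$ has threshold $\sigma$, it also creates $Y+j+j'$. These members would compensate for the loss if $f_\sigma$, respectively $f_{\sigma+1}$, occurred in $V$. Hence:
\begin{itemize}
\item[(a)] If $\sigma\ge1$ is a threshold, then $\sigma+1$ is not.
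\item[(b)] If $\sigma\ge1$ is a repeated threshold, then $\sigma+2$ is not a threshold.
\end{itemize}

Suppose that no positive threshold is repeated. By (T1), $V(s)\le\sum_j\binom{j-1}{s_j-1}$. Apply Lemma~\ref{lem:diag}~(1), with $t_j=s_j-1$ when $s_j>0$ and with suitable negative $t_j$ otherwise. This gives $V(s)\le M_n$.

Otherwise let $\sigma=h+1$ be the least repeated positive threshold. Let $r\ge2$ elements have it, let $j$ be the last of them, and let $m$ elements have smaller thresholds. By (a), (T1), and (T2), the $r$ elements contribute $r\binom mh$ to $V$. After freeing $j$, they contribute $(r-1)\binom{m+1}{h}$. This must be smaller, which means $rh\le m$. There are four cases.

{\em Case 1: $2h<m$.} Raise $s_j$ to $\sigma+1$. By \eqref{eq:sorted} and (a), only members of size $\sigma+1$ are lost. By (b), they do not affect $V$. The term of $j$ changes from $\binom mh$ to $\binom m{h+1}$, which is not smaller. We obtain a maximizer with equally many positive thresholds that violates (a), a contradiction.

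{\em Case 2: $m=0$.} Then $\cT(s)=\{\emptyset\}$ and $V(s)\le n\le M_n$.

In the remaining cases, $m=2h\ge2$ and $r=2$.

{\em Case 3: $j<n$.} Then $s_{j+1}\ge\sigma+3$, so the term of $j+1$ is at most $\binom{2h+2}{h+3}$. Free $j$ and lower $s_{j+1}$ to $\sigma+2$. By (T2), $V$ increases by at least
\[
\binom{2h+2}{h+2}-\binom{2h+2}{h+3}+\binom{2h+1}{h}-2\binom{2h}{h}
=\frac{3}{h+3}\binom{2h+2}{h}-\frac1{h+1}\binom{2h}{h}>0,
\]
a contradiction.

{\em Case 4: $j=n=2h+2$.} Raising $s_n$ to $\sigma+2$ changes only the term of $n$, from $\binom{2h}{h}$ to $\binom{2h+1}{h+2}$. This is a strict increase when $h\ge3$. If $h=1$, then $V(s)=4=M_4$. If $h=2$, then $V(s)\le12+1<M_6$.
\end{proof}

\section{The number of antimatroids}\label{sec:count}

We first verify the lower bound. Let $\cR^*$ be the set of critical rules of an optimal staircase. Suppose that $\cR',\cR''\subseteq\cR^*$ define the same antimatroid and that $\rho\in\cR'\setminus\cR''$. Then $\rho$ accepts every member of $\cA(\cR^*-\rho)\subseteq\cA(\cR'')$. So $\cA(\cR^*-\rho)=\cA(\cR^*)$, contrary to minimality. Hence the subsets of $\cR^*$ define $2^{M_n}$ distinct antimatroids, and all of them are proper.

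For the upper bound, we first count with an error $O(N\log^2n/n)$ in the exponent. This error is too large, but the count reveals the structure of almost all antimatroids. We then use that structure to count again.

From now on $n$ is large and $\eta:=(\log^2n)/n$. A number is {\em negligible} if it is $O(2^n/n^5)$. A set $X$ is {\em central} if $\bigl||X|-n/2\bigr|\le n^{2/3}$. The number of noncentral sets is negligible. We often use $2^n=\Theta(\sqrt n\,N)$ and $\sum_{i\le y}\binom ui\le(eu/y)^y$.

A {\em class} is a nonempty set $\fA$ of antimatroids on $Q$. Its family of {\em undecided} sets is $\cU(\fA):=\bigcup\fA\setminus\bigcap\fA$. Clearly $|\fA|\le2^{|\cU(\fA)|}$. When a class is split, empty parts are discarded.

\subsection{A fractional count of paths}

For any family $\cH$, put
\[
P(\cH):=\sum_{X\in\cH,\ |X|\ge2}\frac{|X|-d_\cH(X)}{|X|-1}.
\]
All terms are nonnegative, and each path of size at least $2$ contributes $1$. Counting covering pairs from their lower ends gives
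\begin{equation}\label{eq:P}
P(\cH)=\sum_{X\in\cH,\ |X|\ge2}\frac{|X|}{|X|-1}-\sum_{X\in\cH,\ |X|\ge1}\frac{n-|X|-b_\cH(X)}{|X|}.
\end{equation}
In \eqref{eq:P}, a member $X$ of size $k\ge2$ contributes $g(k)+b_\cH(X)/k$, where $g(k):=\frac{k}{k-1}-\frac{n-k}{k}$.

\begin{lem}\label{lem:P1}
Every antimatroid $\cB$ satisfies $P(\cB)+\frac1{5n}\sum_{X\in\cB}b_\cB(X)\le N+O(N/n)$.
\end{lem}
\begin{proof}
By (F3), the members with $|X|\le1$ or $|X^{\mathcal O}|<n/4$ are negligible in number and may be ignored. Any other member, with $|X|=k$ and $|X^{\mathcal O}|=r$, contributes $h(k)=\frac k{k-1}-\frac rk$ to \eqref{eq:P}. For $2\le t<n$,
\[
h(t+1)-h(t)\ge\frac{r-3}{t(t+1)}\ge\frac1{5n}.
\]
Since $k+b_\cB(X)=n-r$, we get $h(k)+b_\cB(X)/(5n)\le g(n-r)$. The map $X\mapsto X^{\mathcal O}$ is injective, so it remains to bound $\sum_{k\ge2}\binom nk\max\{g(k),0\}$. We have $g(k)>0$ exactly when $k\ge k_0$, for some $k_0=n/2+O(1)$. Also $\binom nkg(k)=u_k-u_{k+1}$ with $u_k=\binom nk\frac{k}{k-1}$. The sum is therefore $u_{k_0}\le N+O(N/n)$.
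\end{proof}

The next lemma is where the constant $8$ enters the upper bound.

\begin{lem}\label{lem:P2}
If an antimatroid $\cB$ has at least $(1-o(1))N$ removable members, then $P(\cB)\le M_n+o(N/n)$.
\end{lem}
\begin{proof}
Apply Algorithm~\ref{algo} to $\cB$, and write $\cT=\cT(s)$. By \eqref{eq:P} and Proposition~\ref{prop:reduce}~(1), $P(\cB)=\E\,P(\cT)$.

We first bound $P(\cT)$. The members with largest element $j$ are the sets $Y+j$ with $Y\in\cT$, $Y\subseteq[j-1]$, and $|Y|\ge s_j$. Let $p_k$ be the proportion of $k$-subsets of $[j-1]$ that belong to $\cT$. The sets with $|Y|=s_j$ contribute at most $p_{s_j}\binom{j-1}{s_j}$ to $P(\cT)$. If $|Y|=k>s_j$, the term of $Y+j$ is the proportion of $y\in Y$ with $Y-y\notin\cT$. In this range, $Y-y\in\cT$ implies $Y\in\cT$. So the terms with $|Y|=k$ add up to $\binom{j-1}{k}(p_k-p_{k-1})$. Altogether, the members with largest element $j$ contribute at most
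\begin{equation}\label{eq:contribution}
N_{j-1}-p_{s_j}\Bigl(N_{j-1}-\binom{j-1}{s_j}\Bigr),
\end{equation}
where $p_{s_j}=0$ if $s_j\ge j$. In particular $P(\cT)\le S_n$.

Fix $m$. By (T1), $f_{s_j}\le N_{j-1}$ for all $j$, and these bounds add up to $(1+o(1))N$. By Proposition~\ref{prop:reduce}~(3) and Markov's inequality, the following event $G$ has probability $1-o(1)$ for a suitable $\theta=o(1)$:
\[
\text{every $j\ge n-m$ is marked and satisfies } f_{s_j}\ge(1-\theta)N_{j-1}.
\]
On $G$, each such $j$ has $s_{j-1}<s_j$, since otherwise $f_{s_j}\le N_{j-2}\le\frac23N_{j-1}$. Hence it is treated in a round with $B=\{j\}$.

We claim that, with probability $1-o(1)$, we also have $s_{j+1}\ge s_j+2$ for $n-m\le j<n$. Consider a round in which $B=\{j\}$, the element $j$ is marked, and $w_\sigma\ge N_{j-1}/2$. Such a round occurs on $G$. By the proof of Proposition~\ref{prop:reduce}~(3), the only singleton of $\cA_\sigma$ is removable. Thus $\cA_\sigma=\{\emptyset,\{j\}\}$. Let $H$ be the event that such a round occurs, that $\sigma<\beta$, and that $\cA_{\sigma+1}$ contains a singleton $\{q\}\ne\{j\}$. If $G$ holds and $H$ fails, then the first two entries of the next tower are $\{\emptyset\}$, so $s_{j+1}\ge\sigma+2$.

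The event $H$ is decided before the chain of this round is drawn. Given $H$, the chain begins with $(\sigma,\emptyset),(\sigma,\{j\}),(\sigma+1,\{j\})$ with probability $w_\sigma/(w_\sigma+w_{\sigma+1})$. This is at least $1/3$, because $w_{\sigma+1}\le N_{j-1}$. In that case $q$ receives threshold $\sigma+2$ in the next round, and its pair is carried from $(\sigma+1,\{j,q\})$. This pair is not removable, since $\{j\},\{q\}\in\cA_{\sigma+1}$. So $q$ is unmarked and $G$ fails. Therefore $\Pr(H)\le3(1-\Pr(G))=o(1)$, and the claim follows.

When $G$ and the claimed inequalities hold, we have $p_{s_j}\ge1-\theta$ in \eqref{eq:contribution} for each $j\ge n-m$. Lemma~\ref{lem:diag} then gives $P(\cT)\le M_n+(\varepsilon_m+o(1))N/n$. In all other outcomes, $P(\cT)\le S_n=M_n+O(N/n)$. Take expectations, and then let $m\to\infty$.
\end{proof}

\subsection{The structure of almost all antimatroids}

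Call an antimatroid {\em flat} if it has at least $N-K\eta N$ removable members, where $K$ is the constant in the next proposition.

\begin{prop}\label{prop:flat}
For a sufficiently large constant $K$, all but $o(2^{M_n})$ antimatroids on $Q$ are obtained from a flat antimatroid by deleting some of its paths.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:P1}, there is $N'$ with $N\le N'\le N+O(N/n)$ that bounds the sum of $P(\cB)$ and the number of noncentral sets, for every antimatroid $\cB$.

We build a tree. A node consists of a set $\cR$ of rules and a class $\fA$ of antimatroids contained in $\cB=\cA(\cR)$. The root has $\cR=\emptyset$ and contains all antimatroids. Put $\cU=\cB\setminus\bigcap\fA$. The node is a leaf if $|\cU|\le N'+N/n$. Otherwise we choose a central $X\in\cU$, as explained below, and form these children:
\begin{itemize}
\item the antimatroids of $\fA$ that contain $X$, with the same rules;
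\item for each $q\in X$, those in which $q\notin X^\circ$, with the additional rule $(Q\setminus X,q)$.
\end{itemize}
The children cover $\fA$. In each child, $\cU$ shrinks and loses $X$. When the rule $(Q\setminus X,q)$ is added, $\cU$ loses every $Y\in\cB$ with $q\in Y\subseteq X$.

Suppose $|\cU|>6N'$. For a central $X\in\cB$, delete two random elements, first $x$ and then $y$. Summed over all such $X$, the probability that $X-x\notin\cB$ is at most $P(\cB)$. The probability that $X-x\in\cB$ and $X-x-y\notin\cB$ sums to at most $2P(\cB)$. So we can choose a central $X\in\cU$ for which at least half of the sets $X-x-y$ belong to $\cB$. Fewer than $n$ of them miss a given $q$. Hence adding a rule removes at least $n^2/20$ sets from $\cU$.

Suppose $|\cU|=N'+z\le6N'$. By the definition of $P$, the numbers $(d_\cB(X)-1)/(|X|-1)$ for central $X\in\cU$ add up to at least $z$. Choose $X$ with $d_\cB(X)-1\ge nz/(18N')$. Adding a rule then multiplies $z$ by at most $1-n/(18N')$.

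Thus a branch adds $O(2^n/n^2+(N/n)\log n)$ rules. No set is chosen twice on a branch, so a leaf is determined by its rules. There are only $n2^n$ rules, and hence $2^{O(\eta N)}$ leaves. Each leaf class has at most $u_0=N'+N/n$ undecided sets.

We split these classes further. Suppose that a class has $j\le3$ undecided sets on which one of the $2^j$ membership patterns does not occur. Split the class according to the pattern, and repeat as long as possible. Put $\gamma=7^{1/3}<2$. Since $2^j-1\le\gamma^j$, the sum of $\gamma^{|\cU(\fA)|}$ over all classes never increases. So the final classes with fewer than $N-K\eta N$ undecided sets contain at most
\[
2^{O(\eta N)}\gamma^{u_0}(2/\gamma)^{N-K\eta N}
\]
antimatroids. This is $o(2^{M_n})$ for large $K$, because $M_n=N-O(N/n)$.

Let $\fA$ be any other final class, and put $\cB=\bigcup\fA$. Any two members of $\cB$ lie in a common antimatroid of $\fA$, so $\cB$ is an antimatroid. For $X\in\cU(\fA)$, any two members of $\cB-X$ lie in a common antimatroid of $\fA$ that omits $X$. So $\cB-X$ is an antimatroid too. Hence all undecided sets are removable in $\cB$, and $\cB$ is flat.
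\end{proof}

\subsection{Short descriptions of flat antimatroids}

Put $\Delta:=\eta N\log n$. A {\em template} is a pair $(\cB^*,\cD)$, where $\cB^*$ is flat and $\cD$ is a family of size $O(\Delta)$. An antimatroid {\em fits} the template if it differs from $\cB^*$ only on paths of $\cB^*$ and on sets in $\cD$.

\begin{lem}\label{lem:template}
There is a collection of $2^{o(N/n)}$ templates such that every antimatroid obtained by deleting paths from a flat antimatroid fits one of them.
\end{lem}
\begin{proof}
Let $\cB$ be flat. Give a set {\em type} $0$ if it is not in $\cB$, type $1$ if it is a path, and type $2$ otherwise. An edge $(X,X+x)$ of the cube is {\em normal} if its types are $(0,0)$, $(0,1)$, $(1,2)$, or $(2,2)$.

Only $O(n\eta N)$ edges are not normal. Indeed, the paths contribute at least $N-O(\eta N)$ to $P(\cB)$. By Lemma~\ref{lem:P1}, there are $O(n\eta N)$ edges from a member up to a nonmember. By the same lemma, the members of type $2$ contribute $O(\eta N)$ to $P(\cB)$, which bounds the number of edges of type $(0,2)$. Finally, each of the $O(N)$ paths has just one lower cover in $\cB$.

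Call two sets {\em siblings} if they have the same size and their symmetric difference has size $2$. If all four edges of the square spanned by two siblings are normal, then the siblings have the same type. So $O(n^2\eta N)$ pairs of siblings have different types. A central set has at least $n^2/5$ siblings. Hence all but $O(\eta N)$ sets are central and share their type with at least two thirds of their siblings.

Sample each subset of $Q$ independently with probability $n^{-7/4}$, and predict the type of every set by a majority vote of its sampled siblings. By the Chernoff bound, there is a sample of size $O(2^nn^{-7/4})$ for which only $O(\eta N)$ predictions are wrong. Assign to $\cB$ one such sample together with its types. There are $2^{O(Nn^{-5/4}\log n)}$ possibilities. For each one that occurs, fix a flat antimatroid $\cB^*$ to which it is assigned. Then every flat $\cB$ has a representative $\cB^*$ such that the family $\cE$ of sets with different types in $\cB$ and $\cB^*$ has size $O(\eta N)$.

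Now let $\cA$ be obtained from $\cB$ by deleting paths. Call $X$ an {\em exception} if $\cA$ and $\cB^*$ differ on $X$ and $X$ is not a path of $\cB^*$. Let $X$ be a central exception.
\begin{itemize}
\item Suppose $X\notin\cA$, so that $X$ has type $2$ in $\cB^*$. In $\cB$ it has type $0$ or $1$, so all but at most one of its lower covers have type $0$ in $\cB$.
\item Suppose $X\in\cA$, so that $X$ has type $0$ in $\cB^*$. Take a lower cover $Y\in\cB$ of $X$. If $x\notin X$ and $Y+x\in\cB$, then $X+x$ has type $2$ in $\cB$. By (F3), we have $b_\cB(Y)\le n^{1/3}$ for all but a negligible number of $X$.
\end{itemize}
So all but a negligible number of exceptions have at least $n/5$ neighbors in the cube, each of which lies in $\cE$ or is joined to the exception by an edge of type $(0,2)$ in $\cB^*$.

Let $\cD_1$ consist of the sets incident with at least $n/10$ edges of type $(0,2)$ in $\cB^*$. It is determined by $\cB^*$ and has size $O(\eta N)$. Next sample the sets of $\cE$ with probability $50(\ln n)/n$. This shows that some $\cE'\subseteq\cE$ of size $O(\Delta/n)$ contains a neighbor of every set with at least $n/10$ neighbors in $\cE$, apart from a negligible number of such sets. Let $\cD_2$ consist of all neighbors of sets in $\cE'$. Let $\cD_3$ consist of the exceptions outside $\cD_1\cup\cD_2$; its size is negligible.

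Then $\cA$ fits $(\cB^*,\cD_1\cup\cD_2\cup\cD_3)$. This template is determined by $\cB^*$, $\cE'$, and $\cD_3$, and each of these has $2^{o(N/n)}$ possibilities.
\end{proof}

\subsection{Counting within a template}

The next lemma, with Proposition~\ref{prop:flat} and Lemma~\ref{lem:template}, completes the proof of Theorem~\ref{thm:count}.

\begin{lem}
At most $2^{M_n+o(N/n)}$ antimatroids fit a given template $(\cB^*,\cD)$.
\end{lem}
\begin{proof}
Put $\ell=n^{1/3}$. Call $X\in\cA$ {\em heavy} if $b_\cA(X)>\ell$. By (F3), there are at most $2^{n-\ell}$ heavy members. First divide the antimatroids that fit the template into classes, according to their heavy members and to which upper covers of these are members. There are $2^{o(N/n)}$ classes. By Lemma~\ref{lem:P1}, $\cB^*$ has at most $N+O(N/n)$ paths. So each class has at most $M_n+O(\Delta)$ undecided sets.

As long as a class $\fA$ has more than $M_n$ undecided sets, apply one of the following splits if possible.
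\begin{itemize}
\item[(i)] Some $X\notin\bigcap\fA$ has more than $\ell^2$ undecided lower covers. The antimatroids containing $X$ form an unlabeled part. The others are divided and labeled according to which lower cover of $X$, if any, they contain; see (F2).
\item[(ii)] Some $X\in\bigcup\fA$ has more than $\ell^2$ undecided upper covers. The antimatroids omitting $X$ form an unlabeled part. The others are divided and labeled according to which upper covers of $X$ they omit. Here $X$ is not heavy, so there are at most $(n+1)^\ell$ labels.
\end{itemize}
On any branch, each set is used at most once for each kind of split. So a final class is determined by its labeled steps. A labeled step decides more than $\ell^2$ sets, and hence a branch has $O(\Delta/\ell^2)$ labeled steps. Each initial class therefore yields
\[
2^{O((\Delta/\ell^2)\,\ell\log n)}=2^{o(N/n)}
\]
final classes.

It remains to consider a final class $\fA$ for which $\cU=\cU(\fA)$ has more than $M_n$ sets. Put $\cH=\bigcup\fA$. Neither split applies, and $\bigcap\fA$ is union-closed. Thus:
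\begin{itemize}
\item[(a)] Every $X\notin\bigcap\fA$ has $d_\cH(X)\le\ell^2+1$.
\item[(b)] Every $X\in\cH$ has at most $\ell^2$ upper covers in $\cU$.
\end{itemize}
Let $\cD'$ consist of $\cD$ and the paths of $\cB^*$ outside $\cU$. Since $|\cU|>M_n$, we have $|\cD'|=O(\Delta)$. The families $\cH$ and $\cB^*$ agree outside $\cD'$, and $\cU\setminus\cD'$ consists of paths of $\cB^*$.

We claim that $\sum_{X\in\cU}(d_\cH(X)-1)=O(\Delta\ell^2)$. For the sets $X\in\cD'$, use (a). For $X\notin\cD'$, the term is at most the number of lower covers of $X$ in $\cH\cap\cD'$, so (b) applies. By the definition of $P$, and since noncentral sets are negligible in number,
\[
|\cU|\le P(\cH)+O(\Delta\ell^2/n).
\]

Now compare $P(\cH)$ and $P(\cB^*)$ by \eqref{eq:P}. Noncentral sets contribute $O(2^n/n^4)$. For central $X$ we have $g(|X|)=O(\ell^2/n)$, so the sums of $g$ differ by $O(\Delta\ell^2/n)$. Consider an edge $(X,Z)$ that is counted in $\sum_{X\in\cH}b_\cH(X)$ but not in $\sum_{X\in\cB^*}b_{\cB^*}(X)$. Either $Z\in\cD'\setminus\cH$ or $X\in\cD'\cap\cH$. By (a), there are $O(\Delta\ell^2)$ edges of the first kind. In the second case, $X$ belongs to some $\cA\in\fA$, so $b_\cH(X)\le b_\cA(X)\le\ell$ unless $X$ is one of the heavy members common to the class. This gives $O(\Delta\ell)$ further edges. Each edge with central $X$ adds $O(1/n)$ to \eqref{eq:P}. Therefore
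\[
|\cU|\le P(\cB^*)+O(\Delta n^{-1/3})\le M_n+o(N/n),
\]
where the last inequality is Lemma~\ref{lem:P2}.
\end{proof}

\section{Application to educational systems}\label{sec:app}

The revised QUERY algorithm of \cite[Section 4]{YHM} collects the rules confirmed by an expert, and may replace them by the critical rules after each answer. With this option, Theorem~\ref{thm:max} shows that at most $M_n$ rules remain after each replacement, for $n\ge4$ questions. The bound cannot be improved. If the expert's learning space is an optimal staircase, then every run that identifies it receives at least $M_n$ positive answers, whatever the order of the queries.

Theorem~\ref{thm:count} measures what accessibility saves in the worst case, for any method of encoding. An arbitrary knowledge space, that is, a union-closed family, needs at least $N$ bits, and $(1+o(1))N$ bits suffice~\cite{Alekseev}. Restricting to learning spaces saves at least $(8-o(1))N/n$ bits, but only a vanishing fraction of the total.

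\section{Concluding remarks}\label{sec:end}

We have determined the largest number of rules in a minimal representation, and shown that the subsets of one such representation account for the first two terms of $\log_2a_n$. Two questions remain open.

\paragraph{The error term.}
We have proved only that $\log_2a_n-M_n=o(N/n)$. Is this difference $O(c^n)$ for some $c<2$?

\paragraph{The shape of a random antimatroid.}
Proposition~\ref{prop:flat} allows the few elements that have large thresholds to vary from one part of the cube to another. Does almost every antimatroid, after renumbering the elements and changing $o(N)$ sets, consist of a single staircase and some of its critical sets?

\end{document}
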